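\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Age of Information in Multiple Sensing: Independent Preemptive-Resume Servers Are Within a Factor of Three of Centralized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor often follows several sources through many servers that do not talk to each other. We ask how much freshness this lack of cooperation costs. The network has $m$ sources and $n$ parallel servers. Service times are independent, and their distributions are arbitrary and may depend on both the source and the server. The benchmark is any causal centralized policy with instantaneous feedback that samples, preempts and resumes at will. For every such policy we construct independent servers that give each source at most three times its average age of information, using at most two thirds of each sampling rate. Each server is a preemptive-resume last-come-first-serve (LCFS) queue with Poisson arrivals and service timeouts, whose parameters are fixed in advance. The factor $3$ is the best possible for this class, and independent stationary sampling at no higher rates cannot guarantee a factor below $2$. A convex program yields a $3$-approximation of the minimum weighted age. We then consider LCFS servers that discard preempted updates and sample no faster than in the benchmark. For them the sharp factor is $4$ under exponential service or nonincreasing hazard rates, a factor of $18$ holds for arbitrary distributions that do not depend on the source, and no constant holds in general.
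\end{abstract}

\section{Introduction}
In environmental monitoring, vehicular networks and financial data feeds, the same quantities are reported to a monitor by many separately operated devices. What matters to the monitor is how recent its knowledge of each quantity is. The age of information (AoI)~\cite{kaul} measures this by the time since the freshest received sample was taken.

Javani, Zorgui and Wang~\cite{javani19,javani21} modeled this situation as \emph{multiple sensing}. Each of $n$ servers samples $m$ shared sources at Poisson times and forwards the samples through its own preemptive last-come-first-serve (LCFS) queue. For exponential service they computed the average AoI of homogeneous networks and of single-source heterogeneous networks, and they optimized the arrival rates for $n=2$. The appeal of the model is that the servers need no coordination.

These calculations leave open whether such an architecture is a good one. A central controller could stagger the samples, skip sources that were just refreshed, and let one server cover for another during a long transmission. The sources may also live on very different time scales. It is not clear that independent servers can stay within any constant factor of such a controller.

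Exact analyses of fixed disciplines are available for parallel servers~\cite{yates18,fidler,akar} and for several sources sharing one server~\cite{yateskaul,najm}. Optimality and near-optimality results for several servers were obtained for one source~\cite{bedewy} and for synchronized flows with symmetric costs~\cite{sun}, under exponential or new-better-than-used service. Constant-factor guarantees are known for a single channel. In slotted time a randomized schedule is within a factor of $2$~\cite{kadota}. For one non-preemptive server with general service, a factor of $3$ is obtained in~\cite{saurav} for Poisson arrivals, and renewal arrivals and transmission costs are treated in~\cite{sauravvaze}. The latter work compares with preemptive policies only when service is exponential. For one source and one server, optimal preemption under general service is characterized in~\cite{li}, and a $4$-approximation for an erasure channel with delayed feedback is given in~\cite{banerjee}. We know of no earlier constant-factor guarantee for multiple sources and heterogeneous servers with general service times, even by a centralized algorithm.

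Here we prove such a guarantee, and independent servers achieve it. Two local changes to the queue of~\cite{javani19} suffice: preempted updates are resumed, and an update is abandoned once its service reaches a timeout. With suitable rates and timeouts, all sources are simultaneously within a factor of $3$ of any given centralized policy (Theorem~\ref{thm:main}). The service times must be independent, but no moment or shape condition is needed. The factor is sharp for this class of queues (Theorem~\ref{thm:sharp}). We also treat the unmodified, bufferless queue of~\cite{javani19}. At no higher sampling rate per server, its sharp factor is $4$ for exponential service (Theorem~\ref{thm:four}), and its factor is below $18$ for all service distributions that depend only on the server (Theorem~\ref{thm:eighteen}).

The main step is that a source in a preemptive-resume LCFS queue behaves as if it were alone in a bufferless queue whose service times are busy periods. This is in the spirit of the fake preemption used in~\cite{yates18,javani19}. Several other ingredients are borrowed. Timeouts go back to restart strategies~\cite{luby} and were used for AoI in~\cite{arafa}. Bounding adaptive policies through truncated mean sizes follows~\cite{dean}. The product form for the age tail of independent servers is used in~\cite{fidler}. The proof of Theorem~\ref{thm:eighteen} uses forest rounding as in~\cite{lst} and systematic sampling~\cite{madow}.

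Section~\ref{sec:model} sets up the model. Section~\ref{sec:resume} gives the lower bound for centralized policies, the factor $3$ and its tightness. Section~\ref{sec:drop} deals with bufferless servers, and Section~\ref{sec:conc} concludes.

\section{System Model and Preliminaries}
\label{sec:model}
Notation: $[a]=\{1,\dots,a\}$, $x^+=\max(x,0)$, and $|\nu|$ is the total mass of a measure $\nu$.

There are $m$ sources, $n$ servers and a monitor. An update of source $i\in[m]$ that arrives at server $j\in[n]$ carries a sample taken no later than its arrival. It needs an amount of service distributed as $X_{ij}\in(0,\infty]$, with distribution function $F_{ij}$. These \emph{requirements} are independent across updates, and a copy or a restart counts as a new update. The value $\infty$ models a loss, and $X_{ij}\equiv\infty$ means that server $j$ cannot sense source $i$. Each server works at total speed at most one, and an update is delivered when its attained service reaches its requirement.

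The network starts empty with all ages zero. Let $A_i(s)$ be the age of source $i$ at time $s$, and let $N_{ij}(L)$ count its updates that arrive at server $j$ by time $L$. The average AoI and the arrival rates are
\begin{align*}
\Delta_i&=\limsup_{L\to\infty}\frac1L\int_0^L\E A_i(s)\,ds,\\
\lambda_{ij}&=\limsup_{L\to\infty}\frac{\E N_{ij}(L)}{L},\qquad \lambda_j=\sum_i\lambda_{ij}.
\end{align*}
All arrival rates are assumed finite.

A \emph{centralized policy} $\pi$ decides when and where updates are created and how each server divides its speed among its updates. It sees all deliveries at once, may use independent randomness, and may suspend, resume or abandon updates. It is specified for all values of the requirements and is causal: changing one requirement to $\infty$ does not alter the run before the instant at which that update would have been delivered. Quantities under $\pi$ carry the superscript $\pi$.

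A \emph{profile} $\nu=(\nu_{ij})$ is a family of finite measures on $[0,\infty]$. We read $\nu_{ij}(d\tau)$ as the rate of updates of source $i$ at server $j$ that are allowed at most $\tau$ units of service. Put
\begin{align*}
d_{ij}(\tau)&=\E\min(X_{ij},\tau),\\
\phi_{ij}(\tau,t)&=\E\big[(t-X_{ij})^+\one\{X_{ij}\le\tau\}\big],
\end{align*}
and define
\begin{align}
\rho_j&=\sum_i\int d_{ij}(\tau)\,\nu_{ij}(d\tau),\nonumber\\
H_i(t)&=\sum_j\int\phi_{ij}(\tau,t)\,\nu_{ij}(d\tau),\nonumber\\
D_i&=\int_0^\infty\big(1-H_i(t)\big)^+dt. \label{eq:D}
\end{align}
We call $\rho_j$ the load of server $j$, and we call $\nu$ \emph{feasible} if all loads are at most one. Each $H_i$ is finite, nonnegative and convex, with $H_i(0)=0$.

We study two kinds of independent servers.

\textbf{LCFS with resume (LCFS-R).} Given a profile $\nu$, updates of source $i$ with timeout in $d\tau$ arrive at server $j$ as a Poisson process of rate $\nu_{ij}(d\tau)$. The server always works on the newest update present. An update with requirement $X$ leaves after $\min(X,\tau)$ units of service, and it is delivered if $X\le\tau$.

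\textbf{Bufferless LCFS.} Updates arrive as Poisson processes of rates $\lambda_{ij}$, and every arrival discards the update in service at its server. This is the queue of~\cite{javani19}.

In both cases the arrival processes are independent and the samples are fresh. The parameters are chosen jointly in advance, after which the servers exchange nothing and never learn the ages at the monitor.

The following lemma converts tail bounds into bounds on the mean.

\begin{lemma}\label{lem:convex}
Let $H:[0,\infty)\to[0,\infty)$ be convex with $H(0)=0$, and suppose $D=\int_0^\infty(1-H)^+dt<\infty$. Then
\begin{enumerate}
\item[(a)] $H(t)\ge t/(2D)$ for all $t\ge 2D$;
\item[(b)] $\int_0^\infty e^{-2H(t)}dt\le D$;
\item[(c)] $\int_0^\infty e^{-H(t)}dt\le T$ whenever $H(T)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $H$ is continuous and unbounded, and it is strictly increasing where it is positive. Hence $h(y)=\max\{t:H(t)\le y\}$ is continuous, nondecreasing and concave, and $H(h(y))=y$. For a random variable $Y\ge0$ we have $\E h(Y)=\int_0^\infty\PP(Y\ge H(t))\,dt$. Let $U$ be uniform on $[0,1]$ and let $Z$ be exponential with mean one. Then $D=\E h(U)$.

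Concavity gives $h(U)\ge Uh(1)$, so $h(1)\le2D$ and $H(2D)\ge1$. Since $H(t)/t$ is nondecreasing, (a) follows.

For every $a\in(0,\infty]$, the bound $(1-a)^+\le e^{-a}$ gives
\begin{align*}
\E\min(Z/2,a)&=\tfrac12\big(1-e^{-2a}\big)\\
&\le\tfrac12\big(1-((1-a)^+)^2\big)=\E\min(U,a).
\end{align*}
The function $h-h(0)$ is a nonnegative mixture of the functions $\min(\cdot,a)$. So $\E h(Z/2)\le\E h(U)$, which is (b).

Jensen's inequality gives $\E h(Z)\le h(1)\le T$, which is (c).
\end{proof}

\section{AoI in Networks with Resumed Service}
\label{sec:resume}
\subsection{Centralized Servers}
We first show that every centralized policy is bounded below by a profile.

\begin{lemma}\label{lem:converse}
For every centralized policy $\pi$ there is a feasible profile $\nu$ such that $|\nu_{ij}|\le\lambda^\pi_{ij}$ and $D_i\le\Delta_i^\pi$ for all $i,j$.
\end{lemma}
\begin{proof}
Fix a horizon $L$ and a pair $(i,j)$. Draw all requirements in advance, and let $X_k$ be that of the $k$-th update of this pair. Consider the modified run in which $X_k$ is replaced by $\infty$. Let $C_k$ be the event that the update arrives by time $L$ in the modified run, and let $\tau_k$ be the service it receives there by time $L$. Then $(C_k,\tau_k)$ is independent of $X_k$.

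By causality, in the true run the update arrives by time $L$ exactly on $C_k$. On this event it receives $\min(X_k,\tau_k)$ units of service by time $L$, and it is delivered by time $L$ if and only if $X_k\le\tau_k$. Define
\[
\nu^L_{ij}(\cdot)=\frac1L\sum_{k\ge1}\PP(C_k,\ \tau_k\in\cdot).
\]
Its mass is $\E N_{ij}(L)/L$. By independence, the load of server $j$ under $\nu^L$ is its expected work in $[0,L]$ divided by $L$. Thus $\nu^L$ is feasible.

Fix $t>0$. If $s>t$ and $A_i(s)\le t$, some update of source $i$ arrived at or after $s-t$ and was delivered by $s$. An update that arrives at time $a$ with requirement $x$ can play this role only for $s\in[a+x,a+t]$, a set of length $(t-x)^+$. Summed over the updates of source $i$ delivered by time $L$, these lengths have expectation $LH_i^L(t)$, where $H_i^L$ belongs to $\nu^L$. Therefore
\begin{equation}\label{eq:cover}
\frac1L\int_0^L\PP(A_i(s)>t)\,ds\ge\Big(1-\frac tL-H_i^L(t)\Big)^+ .
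\end{equation}

The masses of the $\nu_{ij}^L$ are bounded for large $L$, and $[0,\infty]$ is compact. So along some sequence $L\to\infty$ all these measures converge weakly, to limits with $|\nu_{ij}|\le\lambda_{ij}^\pi$. The function $d_{ij}$ is the increasing limit of the bounded continuous functions $d_{ij}(\min(\cdot,M))$, so $\nu$ is feasible. The function $\phi_{ij}(\cdot,t)$ is bounded, nondecreasing and right-continuous, hence upper semicontinuous. Thus $\limsup H_i^L(t)\le H_i(t)$ along the sequence. Integrating \eqref{eq:cover} over $t$ and applying Fatou's lemma gives $\Delta_i^\pi\ge D_i$.
\end{proof}

\subsection{Independent Servers}
The next lemma concerns a single server. Its bound depends on the competing traffic only through the load, however variable that traffic is.

\begin{lemma}\label{lem:queue}
Consider a preemptive-resume LCFS queue fed by two independent Poisson streams, called marked and unmarked, each with i.i.d.\ job sizes. Let the total load be $\rho<1$, and let the marked stream have rate $\gamma$ and load $\sigma$. The probability $S(t)$ that no marked job both arrives and finishes in a given interval of length $t$ satisfies
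\[
S(t)\le\Big(1+\frac{\sigma}{1-\rho}\Big)e^{-\gamma t}\le\exp\Big(-\gamma t+\frac{\sigma}{1-\rho}\Big).
\]
\end{lemma}
\begin{proof}
Assume $\gamma>0$. A job is never delayed by older jobs, so we may take the interval to be $[0,t]$ and the queue to start empty.

Let $B$ be the time a marked job would spend in the queue if only unmarked jobs arrived after it. It consists of the job's own size, the unmarked work arriving during that service, the unmarked work arriving during the service of that work, and so on. The unmarked load is $\rho-\sigma$, so
\[
\gamma\,\E B=\sigma\sum_{k\ge0}(\rho-\sigma)^k=\frac{\sigma}{1-\rho+\sigma}<1 .
\]

Condition on the marked arrival times $s_1<\dots<s_k$ in $[0,t]$, and put $s_{k+1}=t$. If no marked job finishes by time $t$, then for each $l\in[k]$ the $l$-th marked job is unfinished at time $s_{l+1}$. This event depends only on the size of that job and on the unmarked arrivals in $(s_l,s_{l+1})$. The $k$ events are therefore conditionally independent, with probabilities $\PP(B>s_{l+1}-s_l)$. Use the gaps $y_l=s_{l+1}-s_l$ as variables and drop the constraint $\sum_ly_l<t$. This gives
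\begin{align*}
S(t)&\le e^{-\gamma t}\sum_{k\ge0}\gamma^k\int_{(0,\infty)^k}\prod_{l=1}^k\PP(B>y_l)\,dy\\
&=\frac{e^{-\gamma t}}{1-\gamma\,\E B}=\Big(1+\frac{\sigma}{1-\rho}\Big)e^{-\gamma t}.\qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m$, $n$ and the distributions $F_{ij}$ be arbitrary. For every feasible profile $\nu$, the LCFS-R network with profile $\frac23\nu$ satisfies
\begin{equation}\label{eq:main}
\PP(A_i(s)>3t)\le e^{-2H_i(t)},\qquad \E A_i(s)\le3D_i
\end{equation}
for all $i\in[m]$ and $s,t\ge0$, where $H_i$ and $D_i$ belong to $\nu$.

Consequently, for every centralized policy $\pi$ there is an LCFS-R network with
\[
\lambda_{ij}\le\tfrac23\lambda_{ij}^\pi,\qquad\Delta_i\le3\Delta_i^\pi\qquad\text{for all }i,j.
\]
In this network $\PP(A_i(s)>y)\le e^{-y/(3\Delta_i^\pi)}$ for all $s$ and all $y\ge6\Delta_i^\pi$.
\end{theorem}
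\begin{proof}
Fix $i$ and $t$. Since $A_i(s)\le s$, we may assume $s>3t$. Server $j$ is a preemptive-resume LCFS queue with job sizes $\min(X,\tau)$ and load at most $2/3$. Mark the updates of source $i$ with $X\le\min(\tau,t)$. The marked and unmarked updates form independent Poisson streams, and a marked update that finishes is delivered. The rate $\gamma_j$ and load $\sigma_j$ of the marked stream satisfy
\[
\gamma_jt-\sigma_j=\frac23\int\phi_{ij}(\tau,t)\,\nu_{ij}(d\tau).
\]
If $A_i(s)>3t$, then no marked update arrives and finishes within $[s-3t,s]$ at any server. The servers are independent, so Lemma~\ref{lem:queue} with $1/(1-\rho)\le3$ gives
\[
\PP(A_i(s)>3t)\le\prod_{j}e^{-3\gamma_jt+3\sigma_j}=e^{-2H_i(t)}.
\]
If $D_i<\infty$, integration and Lemma~\ref{lem:convex}(b) give $\E A_i(s)\le3D_i$. Otherwise this bound is trivial.

For the second part, take $\nu$ from Lemma~\ref{lem:converse}. If $y\ge6\Delta_i^\pi$, then $y/3\ge2D_i$, and Lemma~\ref{lem:convex}(a) gives $2H_i(y/3)\ge y/(3D_i)\ge y/(3\Delta_i^\pi)$.
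\end{proof}

The theorem also applies when the Poisson arrivals are prescribed, as in~\cite{javani19}. Any central management of these arrivals is a centralized policy, and the LCFS-R network is then obtained by thinning them.

We next turn to the weighted-sum problem, which~\cite{javani19} solves for two identical exponential servers within its own class of policies.

\begin{corollary}\label{cor:weighted}
Fix weights $w_i>0$ and any upper bounds on nonnegative linear combinations of the rates $\lambda_{ij}$. Let $W$ be the infimum of $\sum_iw_iD_i$ over the feasible profiles whose masses $|\nu_{ij}|$ obey these bounds. This is a convex program. Every centralized policy that obeys the bounds has $\sum_iw_i\Delta_i^\pi\ge W$. For every $\varepsilon>0$, some LCFS-R network obeys them and has $\sum_iw_i\Delta_i\le3W+\varepsilon$.
\end{corollary}
\begin{proof}
The constraints and $H_i(t)$ are linear in $\nu$, so $D_i$ in \eqref{eq:D} is convex in $\nu$. The two bounds follow from Lemma~\ref{lem:converse} and \eqref{eq:main}.
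\end{proof}

If each $X_{ij}$ takes at most $q$ finite values, the program needs at most $mnq$ variables. Indeed, each timeout can be lowered to the largest such value not exceeding it, and the update can be omitted if there is none. This preserves $H_i$ and increases no load or rate.

\subsection{Tightness}
The load $2/3$ balances two losses. At load $\rho$, a source whose age is governed by its update rate can lose a factor $2/\rho$. A source whose age is governed by its service time can lose a factor $1/(1-\rho)$. Both kinds can occur in one network.

\begin{theorem}\label{thm:sharp}
In each of the following cases there are a network and a centralized policy $\pi$ such that no member of the stated class has $\Delta_i\le c\,\Delta_i^\pi$ for all $i$.
\begin{enumerate}
\item[I.] $c<3$, and LCFS-R with any profile.
\item[II.] Any finite $c$, and bufferless LCFS with any rates.
\item[III.] $c<2$, and servers whose arrival times form independent stationary point processes with $\lambda_j\le\lambda_j^\pi$, under any service discipline.
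\end{enumerate}
\end{theorem}
\begin{proof}
For Cases I and II, take integers $k\ge N\ge2$ and $n=N^2$ servers. A common source, labeled $0$, has requirement $1$ at every server. Each server also has $k$ private sources, with requirement $\varepsilon=(N-1)/k$ there and $\infty$ elsewhere.

Under $\pi$, server $j$ starts at time $(j-1)/N$ and repeats a cycle of length $N$. In each cycle it samples and sends source $0$, and then does the same for each of its private sources in turn. An update of source $0$ starts every $1/N$ time units, so $\Delta_0^\pi=1+1/(2N)$. Each private source has average AoI $N/2+\varepsilon\le N/2+1$.

Suppose a Poisson network is within a factor $c$ for every source. Call a private update at its own server \emph{full} if it has no timeout or its timeout is at least $\varepsilon$. A private source whose full updates have rate $\gamma$ has average AoI at least $1/\gamma$. So at every server the full updates have total rate at least
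\begin{equation}\label{eq:full}
\frac{k}{c(N/2+1)}=\frac1\varepsilon\cdot\frac{N-1}{c(N/2+1)} .
\end{equation}

\textbf{Case I.} We may assume $2<c<3$. Choose $r\in(2/3,2/c)$. Then fix $N$ so large that \eqref{eq:full} is at least $r/\varepsilon$ and $c\Delta_0^\pi<3$. Thin the full updates at server $j$ to a Poisson process of rate $r/\varepsilon$, and let $W_j(a,b)$ be $\varepsilon$ times its number of points in $(a,b)$.

If $s>3$ and $A_0(s)\le3$, an update of source $0$ arrived at some server $j$ at a time $a\ge s-3$ and was delivered at a time $b\le s$. All updates that arrived there in $(a,b)$ left before it, so $W_j(a,b)\le b-a-1$. Hence
\[
r(b-a)-W_j(a,b)\ge1-3(1-r)=3r-2>0 .
\]
The centered work process started at $s-3$ has independent increments and variance $3r\varepsilon$ at time $s$. On the event above, the supremum of its absolute value is at least $(3r-2)/2$. Kolmogorov's maximal inequality and a union bound give
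\[
\PP(A_0(s)\le3)\le\frac{12n\varepsilon}{(3r-2)^2}.
\]
This tends to zero as $k\to\infty$, uniformly in $s>3$ and in the profile. For large $k$ we get $\Delta_0>c\Delta_0^\pi$, a contradiction.

\textbf{Case II.} Fix $N=2$. An update of source $0$ at server $j$ is delivered with probability $e^{-\lambda_j}$. So for $s>t$ we have $\PP(A_0(s)\le t)\le t\sum_j\lambda_je^{-\lambda_j}$. By \eqref{eq:full}, the sum tends to zero as $k\to\infty$. Thus $\Delta_0\to\infty$ while $\Delta_0^\pi=5/4$, a contradiction.

\textbf{Case III.} Take one source and $n$ servers with requirement $\varepsilon<1$. Let $\pi$ sample once per unit time and use the servers in rotation. Then $\lambda_j^\pi=1/n$ and $\Delta_1^\pi=1/2+\varepsilon$. A stationary process of rate at most $1/n$ has a point in a given interval of length $t$ with probability at most $t/n$. By independence, $\PP(A_1(s)>t)\ge(1-t/n)^n$ for $t<\min(s,n)$. Hence $\Delta_1\ge n/(n+1)$. Let $n\to\infty$ and $\varepsilon\to0$.
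\end{proof}

\section{AoI in Bufferless Networks}
\label{sec:drop}
Case II above shows that the queue of~\cite{javani19} has no guarantee in full generality. In this section we prove guarantees under either of two assumptions. The networks of~\cite{javani19} satisfy both. For bufferless LCFS with rates $\lambda_{ij}$, define
\[
G_i(t)=\sum_j\lambda_{ij}\,\E\big[e^{-\lambda_jX_{ij}}(t-X_{ij})^+\big].
\]
Replacing $\lambda_j$ in the exponent by an upper bound can only decrease this expression.

\begin{lemma}\label{lem:drop}
Under bufferless LCFS, $\PP(A_i(s)>t)\le e^{-G_i(t)}$. In particular, $G_i(T)\ge1$ implies $\Delta_i\le T$.
\end{lemma}
\begin{proof}
Fix a server $j$ and write $X=X_{ij}$. Let $S(t)$ be the probability that no update of source $i$ both arrives and is delivered there in $[0,t]$. An update of source $i$ that arrives at time $a$ with requirement $x$ makes the first such delivery exactly when there was none in $[0,a]$ and nothing arrives in $(a,a+x)$. These two events are independent. Integrating over the Poisson arrivals, with $b=a+x$, gives
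\begin{equation}\label{eq:renewal}
1-S(t)=\lambda_{ij}\!\int_0^t\!\E\big[e^{-\lambda_jX}S(b-X)\one\{X\le b\}\big]db .
\end{equation}
Since $S$ is nonincreasing, for almost every $b$ we have
\[
-S'(b)\ge S(b)\,\lambda_{ij}\E\big[e^{-\lambda_jX}\one\{X\le b\}\big].
\]
Hence $S(t)\le\exp(-\lambda_{ij}\E[e^{-\lambda_jX}(t-X)^+])$. For $s>t$, apply this to $[s-t,s]$ and multiply over the servers. For $s\le t$ the claim is trivial. The last statement follows from Lemma~\ref{lem:convex}(c).
\end{proof}

For $n=1$, letting $t\to\infty$ in \eqref{eq:renewal} recovers the formula
\begin{equation}\label{eq:single}
\Delta_i=1\big/\big(\lambda_{i1}\E e^{-\lambda_1X_{i1}}\big)
\end{equation}
of~\cite{yateskaul,najm}.

\subsection{Exponential Service and Nonincreasing Hazard Rates}
If $X_{ij}$ has a hazard rate, then $F_{ij}(t)/d_{ij}(t)$ is the average of that rate over $[0,t]$ with weight $1-F_{ij}$. The next theorem therefore covers exponential service with arbitrary rates $\mu_{ij}$, all nonincreasing hazard rates, and $X_{ij}\equiv\infty$.

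\begin{theorem}\label{thm:four}
Suppose that $F_{ij}(t)/d_{ij}(t)$ is nonincreasing in $t>0$ for all $i,j$. For every centralized policy $\pi$ there is a bufferless LCFS network with $\lambda_j\le\lambda_j^\pi$ and $\Delta_i\le4\Delta_i^\pi$ for all $i,j$. The constant $4$ in this statement cannot be reduced, even for one exponential server.
\end{theorem}
\begin{proof}
Fix a pair $(i,j)$ and drop its indices. We claim that for $u>0$,
\begin{equation}\label{eq:dfr}
\phi(\tau,t)\le\big(1+u\,d(\tau)\big)\,\E\big[e^{-uX}(t-X)^+\big].
\end{equation}
For finite $y>0$ put $p=F(y)$ and $\psi=\E[e^{-uX}\one\{X\le y\}]$. By assumption, $d(y)F(z)\ge p\,d(z)$ for $z\le y$. The function $e^{-ux}\one\{x\le y\}$ is a nonnegative mixture of the indicators $\one\{x\le z\}$ with $z\le y$. Therefore
\begin{align*}
u\,d(y)\,\psi&\ge p\int_0^yue^{-ux}\big(1-F(x)\big)dx\\
&=p\big(1-\psi-(1-p)e^{-uy}\big).
\end{align*}
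It follows that
\[
\big(1+u\,d(y)\big)\psi\ge p+(1-p)\big(\psi-pe^{-uy}\big)\ge p .
\]
Taking $y=\min(b,\tau)$ gives
\[
F(\min(b,\tau))\le\big(1+u\,d(\tau)\big)\E\big[e^{-uX}\one\{X\le b\}\big],
\]
which is trivial if $\tau=0$. Integration over $b\in(0,t)$ proves \eqref{eq:dfr}.

Take $\nu$ from Lemma~\ref{lem:converse}, put $\Lambda_j=\sum_i|\nu_{ij}|\le\lambda_j^\pi$, and set
\[
\lambda_{ij}=\frac12\int\big(1+\Lambda_jd_{ij}(\tau)\big)\,\nu_{ij}(d\tau).
\]
Feasibility gives $\lambda_j\le\Lambda_j$. By \eqref{eq:dfr} with $u=\Lambda_j$, we have $G_i\ge H_i/2$. If $D_i<\infty$, Lemma~\ref{lem:convex}(a) gives $G_i(4D_i)\ge1$, and Lemma~\ref{lem:drop} gives $\Delta_i\le4D_i\le4\Delta_i^\pi$.

For sharpness, take one exponential server of rate one. Let $\pi$ sample and serve the $m$ sources in rotation without idling. Then $\lambda_1^\pi=1$. The age just after a delivery has mean one. The time $Y$ to the next delivery of that source is an independent sum of $m$ service times. So $\Delta_i^\pi=1+\E Y^2/(2\E Y)=(m+3)/2$. Under bufferless LCFS with $\lambda_1\le1$, some source has $\lambda_{i1}\le\lambda_1/m$, and \eqref{eq:single} gives $\Delta_i\ge m(1+\lambda_1)/\lambda_1\ge2m$. The ratio $4m/(m+3)$ tends to $4$.
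\end{proof}

\subsection{Arbitrary Source-Independent Service}
Now let $X_{ij}$ be distributed as $X_j$ for every $i$, where $X_j$ is arbitrary. A source that needs very fresh samples may want a high total rate at a server, while other sources want a low rate so that long services can finish. A server has only one total rate. We resolve this conflict by reassigning the servers.

\begin{theorem}\label{thm:eighteen}
Suppose that $F_{ij}$ does not depend on $i$. For every centralized policy $\pi$ there is a bufferless LCFS network with $\lambda_j\le\lambda_j^\pi$ and
\[
\Delta_i\le(8+3e+5/e)\,\Delta_i^\pi\le18\,\Delta_i^\pi\qquad\text{for all }i,j.
\]
\end{theorem}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:converse} and put $\Lambda_j=\sum_i|\nu_{ij}|$. Ignore servers with $\Lambda_j=0$ and sources with $D_i=\infty$. Write $d_j$ and $\phi_j$ for $d_{ij}$ and $\phi_{ij}$. Let
\[
K=\frac32+\frac5{2e},\qquad T_i=2(1+e)KD_i .
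\]
Then $T_i=(8+3e+5/e)D_i$. By Lemma~\ref{lem:drop}, it suffices to find rates with $\lambda_j\le\Lambda_j$ and $G_i(T_i)\ge1$. Define
\begin{align*}
g_j(u,t)&=u\,\E\big[e^{-uX_j}(t-X_j)^+\big],\\
v_j(t)&=\max_{0\le u\le\Lambda_j}g_j(u,t),\\
\theta_j&=\max_{0\le u\le\Lambda_j}u\,\E e^{-uX_j},\quad f_j(t)=(\theta_jt-1/e)^+,
\end{align*}
and let $u_j$ attain the maximum throughput $\theta_j$. Since $v_j(t)\le\theta_jt$ and $uxe^{-ux}\le1/e$,
\begin{equation}\label{eq:sandwich}
v_j(t)-1/e\le f_j(t)\le g_j(u_j,t).
\end{equation}

\textbf{Step 1: fractional shares.} Both $e^{-u\min(X_j,\tau)}$ and $(t-X_j)^+\one\{X_j\le\tau\}$ are nonincreasing in $X_j$. Chebyshev's association inequality and Jensen's inequality give
\[
g_j(u,t)\ge u\,e^{-ud_j(\tau)}\phi_j(\tau,t).
\]
For $0<d_j(\tau)<\infty$, choose $u=\min(\Lambda_j,1/d_j(\tau))$ and use $e^z\le1+ez$ on $[0,1]$. We obtain
\[
\phi_j(\tau,t)\le\big(1/\Lambda_j+e\,d_j(\tau)\big)v_j(t).
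\]
This is trivial if $d_j(\tau)=0$, and $d_j$ is finite $\nu_{ij}$-almost everywhere. Put
\[
x_{ij}=\frac1{1+e}\int\big(1/\Lambda_j+e\,d_j(\tau)\big)\nu_{ij}(d\tau).
\]
Lemma~\ref{lem:convex}(a) gives $H_i(T_i)\ge(1+e)K$. Hence
\begin{equation}\label{eq:lp}
x_{ij}\ge0,\quad\sum_ix_{ij}\le1,\quad\sum_jx_{ij}v_j(T_i)\ge K .
\end{equation}

\textbf{Step 2: a forest.} Replace $x$ by a solution of \eqref{eq:lp} with the fewest nonzero entries. Join $i$ and $j$ when $x_{ij}>0$. By minimality, $v_j(T_i)>0$ on every edge.

Suppose there is a cycle $i_1,j_1,\dots,i_r,j_r,i_{r+1}=i_1$. Move a share $\delta_l$ of server $j_l$ from $i_l$ to $i_{l+1}$, where
\[
\delta_l\,v_{j_l}(T_{i_l})=\delta_{l-1}\,v_{j_{l-1}}(T_{i_l}),\qquad 2\le l\le r .
\]
Among the sums in \eqref{eq:lp}, only that of source $i_1$ can change, and it is affine in $\delta_1$. Choose the sign of $\delta_1$ so that this sum does not decrease, and increase $|\delta_1|$ until an entry vanishes. This contradicts minimality.

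So the graph is a forest. Leave isolated servers idle and root every other tree at a source. Each remaining server is the child of exactly one source, and each source has at most one parent server.

\textbf{Step 3: choosing the rates.} We configure the children of each source $i$ separately. Number them $1,\dots,r$ so that $\theta_1\ge\dots\ge\theta_r$. Put $M_l=\sum_{h\le l}x_{ih}$ and $I_l=[M_{l-1},M_l)$. Let $z\in[1/2,3/2]$ be an offset, chosen for this source in Step 4.

Call child $l$ \emph{dedicated} if $I_l$ contains one of the points $z+1,z+2,\dots$, and \emph{shared} otherwise. Each $I_l$ contains at most one of these points. A dedicated child senses only source $i$, at a rate attaining $v_l(T_i)$.

The shared children serve the following \emph{claims}. On every child $l$, source $i$ claims the length of $I_l\cap[0,z)$, and every source $i'$ whose parent is $l$ claims $x_{i'l}$. The claims on the first $l$ children total at most
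\[
\min(z,M_l)+l-M_l=l-(M_l-z)^+ .
\]
At most $(M_l-z)^+$ of these children are dedicated. So this total is at most the number of shared children among them.

Give each shared child capacity one. Fill the shared children in order of index, taking the claims in order of index and splitting them when needed. By the preceding count, a claim on child $l$ is placed only on shared children $h\le l$. For a piece of size $p$ placed on $h$, its owner $i'$ receives the arrival rate $pu_h$ at $h$. Then $\lambda_h\le u_h\le\Lambda_h$. By \eqref{eq:sandwich}, the piece contributes at least
\begin{equation}\label{eq:piece}
p\,g_h(u_h,T_{i'})\ge p\,f_h(T_{i'})\ge p\,f_l(T_{i'})
\end{equation}
to $G_{i'}(T_{i'})$. This holds for every offset, and also for $i'=i$.

\textbf{Step 4: choosing the offset.} Set $v(y)=v_l(T_i)$ and $f(y)=f_l(T_i)$ for $y\in I_l$, and set both to zero for $y\ge M_r$. Then $f$ is nonincreasing and $f\ge v-1/e$. By \eqref{eq:piece}, the children of $i$ contribute at least
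\[
R(z)=\int_0^zf(y)\,dy+\sum_{k\ge1}v(z+k)
\]
to $G_i(T_i)$. The weight $\min(1,\frac32-y)$ is nonincreasing and has mean $2/3$ on $[0,3/2]$. Chebyshev's integral inequality therefore gives
\begin{align*}
\int_{1/2}^{3/2}\!R(z)\,dz&=\int_0^{3/2}\!\min(1,\tfrac32-y)f(y)\,dy+\int_{3/2}^\infty\! v\\
&\ge\frac23\int_0^{3/2}f+\int_{3/2}^\infty v\\
&\ge\frac23\Big(\sum_{l=1}^rx_{il}v_l(T_i)-\frac3{2e}\Big).
\end{align*}
Choose $z$ with $R(z)$ at least this average.

If $i$ has a parent server $j$, then by \eqref{eq:piece} its claim on $j$ contributes at least a further
\[
x_{ij}f_j(T_i)\ge\tfrac23\big(x_{ij}v_j(T_i)-1/e\big).
\]
Adding the contributions and using \eqref{eq:lp}, we conclude that $G_i(T_i)\ge\frac23\big(K-\frac5{2e}\big)=1$.
\end{proof}

We do not claim that this constant is sharp. It cannot be lower than $2e$: with one server and $X_1\equiv1$, rotation gives $\Delta_i^\pi=1+m/2$, while \eqref{eq:single} gives $\max_i\Delta_i\ge me^{\lambda_1}/\lambda_1\ge em$.

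\section{Conclusion}
\label{sec:conc}
We compared multiple sensing by independent servers with centralized control, for any numbers of sources and servers and any independent service times. Poisson arrivals to preemptive-resume LCFS queues with timeouts keep every source within a factor of $3$, and this factor is sharp for that class. For bufferless LCFS at no higher sampling rate per server, the sharp factor is $4$ under nonincreasing hazard rates, and the best factor under source-independent service lies between $2e$ and $18$. Closing this last gap remains open. So does finding the best factor over all local disciplines with independent stationary sampling at no higher rates, which our results place between $2$ and $3$.

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{javani19} A.~Javani, M.~Zorgui, and Z.~Wang, ``Age of information in multiple sensing,'' arXiv:1902.01975, 2019.
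\bibitem{javani21} A.~Javani, M.~Zorgui, and Z.~Wang, ``Age of information for multiple-source multiple-server networks,'' arXiv:2106.07247, 2021.
\bibitem{yates18} R.~D. Yates, ``Status updates through networks of parallel servers,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{fidler} M.~Fidler, J.~Champati, J.~Widmer, and M.~Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
\bibitem{akar} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{yateskaul} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{najm} E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1 preemptive queue,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018.
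\bibitem{bedewy} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Optimizing data freshness, throughput, and delay in multi-server information-update systems,'' arXiv:1603.06185, 2016.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, and S.~Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{saurav} K.~Saurav, ``3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.
\bibitem{sauravvaze} K.~Saurav and R.~Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{li} A.~Li, Y.~\.Ince, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
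\bibitem{banerjee} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.
\bibitem{luby} M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol.~47, no.~4, 1993.
\bibitem{arafa} A.~Arafa, R.~D. Yates, and H.~V. Poor, ``Timely cloud computing: Preemption and waiting,'' in \emph{Proc. Allerton Conf.}, 2019.
\bibitem{dean} B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak, ``Approximating the stochastic knapsack problem: The benefit of adaptivity,'' \emph{Math. Oper. Res.}, vol.~33, no.~4, 2008.
\bibitem{lst} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol.~46, 1990.
\bibitem{madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, 1949.
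\end{thebibliography}
\end{document}
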